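# Comparing budgets in multi-label classification with at-$k$ metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that predict exactly $k$ labels per instance are routinely evaluated at several budgets $k$. We ask how much the set of confusion tensors achievable at one budget says about the set achievable at another. If known exactly, it says everything: a single budget determines the joint distribution of the conditional label probabilities. Our main result gives the optimal stability of the relation between budgets, uniformly in the number of labels. If two problems agree to within $\varepsilon$ at budget $k$, their worst-case disagreement at a fixed budget $\ell>k$ is of order $\varepsilon\ln^{2(\ell-k)}(1/\varepsilon)$. It remains a power of $\varepsilon$, with an explicit exponent, until $\ell$ reaches $\pi^{-1}\ln(1/\varepsilon)$. Beyond this threshold it is of order $1/\ln(1/\varepsilon)$. Superiority behaves differently from agreement. A feature set that is at least as good as another for every metric at $k$ is guaranteed only a fraction of the other's macro-recall at $\ell$. We determine this fraction exactly. For $k=1$ it is $1-(1-1/\ell)^\ell$.

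## 1 Introduction

Many performance measures in multi-label classification, including precision@$k$, macro-recall and macro-$F_1$, are functions of the label-wise confusion matrices. Schultheis et al. (2024) studied such measures for classifiers with a budget of exactly $k$ labels per instance. Their analysis rests on the convex set $\mathcal C^k_P$ of confusion tensors achievable under a distribution $P$. This set determines the optimal value of every metric at $k$, and so describes what the features are worth at that budget.

The theory fixes one budget, whereas experiments report several. This raises a question. Suppose that two feature sets are equally good, or nearly so, for every metric at budget $k$. Must the same hold at budget $\ell$? And if one of them is better at $k$, does it stay better?

One might expect no relation, since predicting one label seems to reveal little about the fifth-best label of an instance. We show that $\mathcal C^k_P$ nevertheless determines the joint law of the vector of label probabilities, and hence every $\mathcal C^\ell_P$. Recovering this law is exponentially unstable in the number of labels, which makes the exact statement of little use in extreme classification.

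Our main theorem shows that passing from one budget to another is stable *independently of the number of labels*. It gives matching upper and lower bounds in three regimes, with a sharp transition at $\ell=\pi^{-1}\ln(1/\varepsilon)$. We then show that the ranking of two feature sets can reverse with every unit increase of the budget, and we find the exact fraction of performance that must carry over to a larger budget. All lower bounds hold for two feature sets that describe the same labels and that no unbudgeted metric can tell apart.

## 2 Related work

Optimization over feasible confusion matrices was developed by Narasimhan et al. (2015). Without a budget, macro-averages separate over labels (Koyejo et al., 2015; Kotłowski and Dembczyński, 2017). Budgeted metrics have been studied for a fixed test set (Schultheis et al., 2023), for the population (Schultheis et al., 2024), and online (Kotłowski et al., 2024). Lorieul et al. (2021) compare a per-instance budget with an average budget of the same size. To our knowledge, feasible sets at different budgets have not been compared.

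Our definitions restrict the comparison of experiments of Blackwell (1953) and Le Cam (1964) to budgeted decisions. The closest qualitative precedent is that equivalence for two-action problems implies full equivalence of experiments, while the analogous statement for dominance fails (Torgersen, 1970). Identifying a distribution from expected maxima is familiar from random utility theory (McFadden, 1981), lift zonoids (Koshevoy and Mosler, 1998), and max-characteristic functions (Falk and Stupfler, 2017). The case $k=1$ of Theorem 4.2 is a version of that argument.

For stability, classical inclusion–exclusion writes the sum of the top $\ell$ of $m$ numbers as a signed combination of maxima. Its total weight is of order $m^{\ell-1}$, and Theorem 5.1 removes this dependence on $m$ at the optimal price. Our use of bounded analytic generating functions follows Borwein et al. (1999) and work on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). A logarithmic extrapolation horizon also occurs in estimating unseen species (Orlitsky et al., 2016). The upper bound in Theorem 5.1(c) uses the polynomial method of Freud and Korevaar for Tauberian remainders (Korevaar, 2004).

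The constant in Theorem 6.1 is known as the optimal contention-resolution constant for uniform matroids (Kashaev and Santiago, 2023). What is new is that it governs dominance between budgets.

## 3 Problem statement

Let $(x,y)\sim P$ with $y\in\{0,1\}^m$. Write $\eta(x)=\mathbb E[y\mid x]$ for the label probabilities and $p=\mathbb E y$ for the priors, which we assume positive. A randomized classifier at $k$ is a measurable map $h:\mathcal X\to[0,1]^m$ with $\sum_jh_j(x)=k$. It can be implemented by predicting a random $k$-element set with marginals $h(x)$. Its true and false positives are
$$\mathrm{tp}_j(h)=\mathbb E[\eta_jh_j],\qquad \mathrm{fp}_j(h)=\mathbb E[(1-\eta_j)h_j].$$
Given the priors, these determine the confusion tensor. We therefore view the set $\mathcal C^k_P$ of achievable tensors as a subset of $\mathbb R^{2m}$. Macro-recall and macro-$F_1$ are the averages over $j$ of $\mathrm{tp}_j/p_j$ and $2\mathrm{tp}_j/(p_j+\mathrm{tp}_j+\mathrm{fp}_j)$.

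For *gains* $\alpha,\beta\in\mathbb R^m$, define the scores $z_j=\alpha_j\eta_j+\beta_j(1-\eta_j)$. Let $T_k(z)$ be the sum of the $k$ largest scores. Schultheis et al. (2024, Theorem 4.1 and Appendix C) show that $\mathcal C_P^k$ is compact and convex, and that
$$\max_{\mathcal C^k_P}\ \sum_j(\alpha_j\mathrm{tp}_j+\beta_j\mathrm{fp}_j)=\mathbb E_PT_k(z).\tag{1}$$

We compare distributions $P,Q$ with the same priors and possibly different instance spaces. Write $\Delta=\mathbb E_P-\mathbb E_Q$.

**Definition 3.1 (Distance at $k$).** Let $d_k(P,Q)$ be the Hausdorff distance in the 1-norm between $\mathcal C^k_P$ and $\mathcal C^k_Q$, divided by $k$.

The Hausdorff distance between compact convex sets is the largest difference of their support functions over the dual unit ball. By (1),
$$k\,d_k(P,Q)=\max_{\alpha,\beta\in[-1,1]^m}|\Delta T_k(z)|.\tag{2}$$
Thus $kd_k$ is exactly the largest gap between the optimal values under $P$ and $Q$ of a 1-Lipschitz metric. Precision@$k$ is $(1/k)$-Lipschitz. Macro-recall and macro-$F_1$ are $2/(m\min_jp_j)$-Lipschitz.

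**Definition 3.2 (Dominance at $k$).** $Q$ *dominates* $P$ at $k$ if, for every tensor in $\mathcal C^k_P$, some tensor in $\mathcal C^k_Q$ has no fewer true positives and no more false positives on every label.

By convex separation, this is equivalent to
$$\Delta T_k(z)\le0\quad\text{for all }\alpha\in[0,1]^m,\ \beta\in[-1,0]^m.\tag{3}$$
It therefore says that $Q$ is at least as good as $P$ for every confusion tensor measure in the sense of Schultheis et al. (2024).

We call $P$ and $Q$ *twins* if $y$ has the same joint law under both and each individual $\eta_j$ has the same law under both. Twins are two feature sets for one labelling problem, and without a budget they have identical feasible sets. A distribution is *noiseless* if $x=y$.

**Lemma 3.3.** For noiseless $P,Q$ with equal priors, there are twins $P',Q'$ for which $\Delta T_k(z)$ is halved for all budgets and gains.

*Proof.* Under $P'$, toss a fair coin. On heads draw $y\sim P$ and set $x=y$. On tails draw $y\sim Q$ and set $x=*$. Define $Q'$ with the roles exchanged. Both have the same law of $y$, and both have $\eta(*)=p$. So the law of $\eta$ is an equal mixture of its original law and the point mass at $p$, which gives the claims. ∎

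## 4 One budget determines all others

We first show that smaller budgets are controlled linearly.

**Lemma 4.1.** For $1\le i\le k<m$, we have $i\,d_i\le(2k)^{k-i}\,k\,d_k$.

*Proof (sketch, full proof in Appendix A).* Constant scores $+1$ and $-1$ force labels into and out of the prediction. This simulates smaller budgets on subsets of the labels. A recurrence for order statistics then restores the missing labels. ∎

**Theorem 4.2.** Let $1\le k<m$. Then $\mathcal C_P^k=\mathcal C_Q^k$ if and only if $\eta$ has the same joint law under $P$ and $Q$. In that case $\mathcal C_P^\ell=\mathcal C_Q^\ell$ for every $\ell$.

*Proof.* By (1), the law of $\eta$ determines all feasible sets. Conversely, if $d_k=0$, then $d_1=0$ by Lemma 4.1. By scaling, $\Delta\max_j(a_j\eta_j+b_j)=0$ for all $a,b\in\mathbb R^m$. Taking the right derivative in $b_m$ at $0$ shows that
$$\Pr\big(a_j\eta_j-a_m\eta_m\le-b_j\text{ for all }j<m\big)$$
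is the same under $P$ and $Q$. Hence so is the law of $\sum_{j<m}a_j\eta_j-(m-1)a_m\eta_m$. This is an arbitrary linear form in $\eta$, so the Cramér–Wold theorem applies. ∎

The following example, verified in Appendix A, shows two limits of this theorem.

**Proposition 4.3.** Let $P,Q$ be noiseless, with $y$ uniform on the vectors of even and odd weight, respectively. For $1\le k<m$,
$$k\,d_k(P,Q)=2^{2-m}\binom{m-2}{k-1}.$$
Moreover, $Q$ strictly dominates $P$ at every odd $k<m$, and $P$ strictly dominates $Q$ at every even $k<m$.

The two laws of $\eta$ lie on disjoint sets of vertices of the cube, although $d_1=2^{2-m}$. So a bound that is uniform in $m$ must avoid reconstructing the law. The example also shows that dominance does not pass from one budget to the next. We take up these two issues in turn.

## 5 Stability across budgets

Define
$$\omega_{k,\ell}(\varepsilon)=\sup\{d_\ell(P,Q):d_k(P,Q)\le\varepsilon\},$$
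where the supremum is over all pairs with equal priors and *any* number of labels $m>\max(k,\ell)$.

**Theorem 5.1.** Fix $k\ge1$ and write $L=\ln(1/\varepsilon)$. As $\varepsilon\to0$, the following hold.

(a) For fixed $\ell>k$,
$$\omega_{k,\ell}(\varepsilon)=\Theta\big(\varepsilon L^{2(\ell-k)}\big).$$

(b) If $\pi\ell/L\to\lambda\in(0,1)$, then $\omega_{k,\ell}(\varepsilon)=\varepsilon^{\gamma(\lambda)+o(1)}$, where
$$\gamma(\lambda)=\frac2\pi\int_\lambda^1\operatorname{arcosh}\frac1s\,ds=\frac2\pi\Big(\arccos\lambda-\lambda\operatorname{arcosh}\frac1\lambda\Big).$$

(c) For fixed $\delta>0$, uniformly over $\ell\ge(1+\delta)L/\pi$,
$$\omega_{k,\ell}(\varepsilon)=\Theta(1/L).$$
The upper bound $O(1/L)$ holds uniformly over all $\ell$.

All lower bounds hold even when $P$ and $Q$ are required to be twins.

The exponent $\gamma$ decreases from $1$ at $\lambda=0$ to $0$ at $\lambda=1$. Polynomial accuracy therefore extends up to the budget $L/\pi$ and no further. Still, by (c), if $d_1\to0$ along any sequence of pairs, then $\sup_\ell d_\ell\to0$, however fast the number of labels grows.

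*Proof (sketch, full proof in Appendices B and C).* The value at each budget is a linear functional of the law of the number of scores above a level. Let $f$ be the difference of the generating functions of this count under $P$ and $Q$, integrated over levels. Deleting labels at random shows that $f=O(\varepsilon)$ on $[0,1]$, and $f$ is bounded on the unit disc. The three-lines theorem and polynomial approximation give the upper bounds.

Conversely, every suitably normalized $f$ that is small on $[0,1]$, together with its first $k-1$ derivatives, yields a pair of exchangeable label distributions. The extremal examples are built from $\cos(\xi\operatorname{artanh}\sqrt w)$ with $\xi\approx4L/\pi$. Its coefficients grow until the index $\xi/4\approx L/\pi$, which accounts for the threshold. ∎

## 6 Dominance across budgets

For $k<\ell$, define
$$\rho=\rho(k,\ell)=\frac1k\,\mathbb E\min\{\mathrm{Bin}(\ell,k/\ell),k\}=1-\binom\ell k\Big(\frac k\ell\Big)^k\Big(1-\frac k\ell\Big)^{\ell-k+1}.$$
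The last equality is de Moivre's formula for the binomial mean deviation. For example, $\rho(1,3)\approx0.704$, $\rho(3,5)\approx0.862$ and $\rho(5,10)\approx0.877$.

**Theorem 6.1.** Let $1\le k<\ell\le m$.

(a) Suppose $Q$ dominates $P$ at $k$. For every classifier $h$ at $\ell$ under $P$ and every set $J$ of $\ell$ labels, there is a classifier $h'$ at $\ell$ under $Q$ with
$$\mathrm{tp}_j(h')\ge\rho\,\mathrm{tp}_j(h)\ \text{ for all }j,\qquad \mathrm{fp}_j(h')\le\rho\,\mathrm{fp}_j(h)\ \text{ for }j\notin J.$$
In particular, the ratio of the optimal values at $\ell$ under $Q$ and $P$ is at least $\rho$ for macro-recall, and at least $(1-\ell/m)\rho$ for macro-$F_1$.

(b) For every $\delta>0$ and all sufficiently large $m$, there are twins such that $Q$ dominates $P$ at $k$ and both ratios are at most $\rho+\delta$.

*Proof (sketch, full proof in Appendix D).* For (a), restrict $h$ to a random fraction $k/\ell$ of the labels, match the restriction under $Q$, and average the matching classifiers. For (b), the instances that matter under $P$ have exactly $\ell$ relevant labels, while those under $Q$ have either one or very many. The mixing weights come from a tangent to $s\mapsto\mathbb E\min\{\mathrm{Bin}(\ell,s),k\}$. ∎

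## 7 Conclusions

All nontrivial budgets carry the same information about a multi-label problem, and they control one another uniformly in the number of labels. The control is polynomial only up to the budget $\pi^{-1}\ln(1/\varepsilon)$. Reporting several budgets is therefore not redundant: a feature set that is at least as good for every metric at $1$ can lose almost $30\%$ of the macro-recall at $3$.

Theorem 5.1 keeps $k$ fixed and does not resolve the window $\ell=(1+o(1))L/\pi$. It also uses the unweighted 1-norm, so its consequences for macro-averages depend on the smallest prior. Theorem 6.1 has none of these restrictions.

## A Level counts and smaller budgets

Throughout the appendices, gains lie in $[-1,1]^m$, so $z\in[-1,1]^m$. Let $N_t=|\{j:z_j>t\}|$. Then
$$T_k(z)=\int_{-1}^1\min(N_t,k)\,dt-k.\tag{4}$$
If $f(w)=\sum_n\nu_nw^n$ has summable coefficients and $f(1)=0$, then
$$\sum_n\nu_n\min(n,k)=-\sum_{n<k}(k-n)\nu_n=-[w^{k-1}]\frac{f(w)}{(1-w)^2}.\tag{5}$$

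**Proof of Lemma 4.1.** For $1\le i\le k$ and $i\le s\le m$, let $D(s,i)$ be the supremum of $|\Delta T_i(z_S)|$ over all gains and all sets $S$ of $s$ labels.

Suppose $s-i\le m-k$. Give $k-i$ labels outside $S$ the constant score $1$, and the other labels outside $S$ the constant score $-1$. Then $T_k(z)=k-i+T_i(z_S)$, so $D(s,i)\le kd_k$.

Now suppose $s-i>m-k$. Then $i<k$ and $s-i\ge2$. Separating the removals of the top $i$ entries from the other removals gives the standard recurrence
$$\sum_{j\in S}T_i(z_{S\setminus\{j\}})=(s-1-i)\,T_i(z_S)+i\,T_{i+1}(z_S).$$
Since $(s+i)/(s-1-i)\le2i+2\le2k$, it follows that
$$D(s,i)\le2k\max\{D(s-1,i),\,D(s,i+1)\}.$$
Each step lowers $s-i$ by one. Starting from $D(m,i)=id_i$, we reach the first case after $k-i$ steps. ∎

**Proof of Proposition 4.3.** For fixed $t$, each indicator $\mathbf 1[z_j>t]$ is constant, equals $y_j$, or equals $1-y_j$. If one of them is constant, then $N_t$ has the same law under $P$ and $Q$, because any $m-1$ coordinates of $y$ are uniform. Otherwise, (5) with $f=2^{1-m}(1-w)^m$ gives
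$$\Delta\min(N_t,k)=\pm(-1)^k\,2^{1-m}\binom{m-2}{k-1},$$
with the plus sign when $\alpha\ge\beta$ coordinatewise. For $\alpha=\mathbf 1$ and $\beta=-\mathbf 1$, this case occurs at every $t\in[-1,1)$. The claims follow from (2), (3) and (4). ∎

## B Upper bounds in Theorem 5.1

For a power series or Fourier series $f$, let $\|f\|_W$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We write $g_n$ for the $n$-th coefficient of a power series $g$.

For $f=\sum_n\nu_nw^n$ and $u\in[0,1)$, define
$$\nu^u_i=\sum_n\nu_n\Pr(\mathrm{Bin}(n,1-u)=i)=\frac{(1-u)^if^{(i)}(u)}{i!},\qquad [f]_k=\sup_{0\le u<1}\ \max_{0\le i<k}|\nu_i^u|.$$
Clearly $[f]_k\le\|f\|_W$. We also use the identity
$$\operatorname{Im}\operatorname{artanh}v=\frac12\arctan\frac{2\operatorname{Im}v}{1-|v|^2}\qquad(|v|<1).\tag{6}$$
It implies $|\operatorname{Im}\operatorname{artanh}v|\le\arctan|v|<\pi/4$.

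### B.1 Two lemmas

**Lemma B.1.** Suppose $d_k\le\varepsilon$, and put $K=(2k)^k$. For fixed gains, let $\nu_n=\int_{-1}^1\Delta\mathbf 1[N_t=n]\,dt$ and $f=\sum_n\nu_nw^n$. Then $\|f\|_W\le4$, $f(1)=0$, $[f]_k\le4K\varepsilon$, and
$$\Delta T_\ell(z)=-\sum_{n<\ell}(\ell-n)\nu_n.\tag{7}$$

*Proof.* The first two claims are immediate, and (7) follows from (4) and (5).

Independently for each label, replace both of its gains by $-1$ with probability $u$. This replaces $N_t$ by a $\mathrm{Bin}(N_t,1-u)$ variable. Hence $A_i=-\sum_{n<i}(i-n)\nu^u_n$ is an average of values of $\Delta T_i$ at admissible gains. By Lemma 4.1, $|A_i|\le K\varepsilon$ for $i\le k$. Finally, $\nu_i^u=-(A_{i+1}-2A_i+A_{i-1})$, where $A_0=A_{-1}=0$. ∎

**Lemma B.2.** Let $g$ be holomorphic on the unit disc, with $|g|\le1$ there and $|g|\le\varepsilon=e^{-L}$ on $[0,1)$. For every $\theta\in(0,\pi/4)$,
$$|g_n|\le\varepsilon\,e^{4L\theta/\pi}(\cot\theta)^{2n}.$$

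*Proof.* The function $g(\tanh^2\zeta)$ is bounded by $1$ on the strip $|\operatorname{Im}\zeta|<\pi/4$ and by $\varepsilon$ on the real line. The three-lines theorem bounds it by $\varepsilon e^{4L|\operatorname{Im}\zeta|/\pi}$. By (6), $|g(w)|\le\varepsilon e^{4L\theta/\pi}$ on the circle $|w|=\tan^2\theta$. Apply Cauchy's estimate. ∎

### B.2 The three regimes

Take $f$ from Lemma B.1. By (2), it suffices to bound (7) uniformly in the gains.

**(a)** The function
$$g(w)=\frac{f^{(k-1)}(w/2)}{4K\,2^{k-1}(k-1)!}$$
satisfies the hypotheses of Lemma B.2, by Cauchy's estimate and the bound on $[f]_k$. Taking $\theta=1/L$ gives $|\nu_n|=O(\varepsilon L^{2(n-k+1)})$ for $k-1\le n<\ell$. For $n<k-1$ we have $|\nu_n|\le[f]_k$. So (7) is $O(\varepsilon L^{2(\ell-k)})$.

**(b)** Apply Lemma B.2 to $f/(4K)$ with $\sin2\theta=\lambda$, so that $\ln\cot\theta=\operatorname{arcosh}(1/\lambda)$. Then
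$$d_\ell\le4K\ell\,\varepsilon\exp\Big(\frac{2L}\pi\arcsin\lambda+2\ell\operatorname{arcosh}\frac1\lambda\Big)=\varepsilon^{\gamma(\lambda)+o(1)}.$$

**(c)** The function $\psi(s)=\max(1+\ln s,0)$, with $\psi(0)=0$, is Lipschitz on $[0,1]$. By (7),
$$\Delta T_\ell/\ell=-\sum_n\nu_n\psi(e^{-n/\ell}).$$
Jackson's theorem gives a polynomial $R(s)=\sum_{i\le D}R_is^i$ with $|R-\psi|\le C/D$ on $[0,1]$, where $C$ is an absolute constant. By Bernstein's inequality for polynomials outside an interval, $|R|\le(1+C)7^D$ on the unit circle. Each $|R_i|$ satisfies the same bound.

Since $\sum_n\nu_nR(e^{-n/\ell})=\sum_iR_if(e^{-i/\ell})$ and $f(1)=0$, we obtain
$$d_\ell\le\frac{4C}D+4K(1+C)D\,7^D\varepsilon.$$
For $D=\lfloor L/4\rfloor$ this is $O(1/L)$, uniformly in $\ell$. ∎

## C Lower bounds in Theorem 5.1

### C.1 From power series to distributions

**Lemma C.1.** Let $g$ be a real power series with $\|g\|_W<\infty$, and let $f=(1-w)^2g$. If $\|f\|_W\le1$ and $k[f]_k<\varepsilon$, then there are twins with $d_k\le\varepsilon$ and $d_\ell\ge|g_{\ell-1}|/\ell$.

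*Proof.* By truncating $g$ at a high degree, we may assume that $f=\sum_{n\le n_0}\nu_nw^n$, with $\|f\|_W\le2$, $k[f]_k<\varepsilon$, and $g_{\ell-1}$ unchanged.

Since $f(1)=0$, the positive and negative parts of $\nu$ have the same mass, which is at most $1$. Complete both to probability distributions by adding mass at $0$. Let $P$ and $Q$ be noiseless, with the set $Y$ of relevant labels uniform given its size, and with these two distributions for $|Y|$. The priors agree because $f'(1)=0$.

For $\alpha=\mathbf 1$ and $\beta=-\mathbf 1$, equations (4) and (5) give $\Delta T_\ell=-2g_{\ell-1}$. Thus $d_\ell\ge2|g_{\ell-1}|/\ell$.

Now take arbitrary gains and a level $t$. Put
$$B=\{j:\beta_j>t\},\qquad A=\{j:\beta_j\le t<\alpha_j\}.$$
If $|B|\ge k+n_0$, then $N_t\ge k$ always, so $\Delta\min(N_t,k)=0$.

Otherwise, $Y$ avoids $B$ except with probability at most $n_0(k+n_0)/m$. When it does, $N_t=|B|+|Y\cap A|$. Given $|Y|=n$, the law of $|Y\cap A|$ is within total variation distance $n_0^2/m$ of $\mathrm{Bin}(n,|A|/m)$, by comparing sampling with and without replacement. With $u=1-|A|/m$, equation (5) gives
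$$\Delta\min(N_t,k)=-\sum_{0\le i<k-|B|}(k-|B|-i)\,\nu_i^u+O(1/m),$$
uniformly in the gains and in $t$. If $A$ is empty, the sum is read as zero.

The sum is at most $k^2[f]_k$ in absolute value. Hence $d_k\le2k[f]_k+O(1/m)$. Take $m$ large and apply Lemma 3.3, which halves both distances. ∎

### C.2 The extremal function

For $\xi\ge2$, let
$$F(w)=\cos(\xi\operatorname{artanh}\sqrt w),\qquad G(w)=(1-w)F(w).$$
These functions are even in $\sqrt w$. They are therefore holomorphic on the unit disc, and their coefficients are real.

**Lemma C.2.**

1. $\|G\|_W\le2\xi e^{\pi\xi/4}$.
2. If $H$ is holomorphic with $|H|\le1$ on the disc, then $[(1-w)^2GH]_k\le60\,\xi^{2k-2}$.
3. If $2\le\ell\le\xi/4$, then
$$|G_{\ell-1}|\ge\frac{\xi}{2\ell}\prod_{n=1}^{2\ell-3}r_n,\qquad\text{where } r_n=\exp\Big(\operatorname{arcosh}\frac{\xi}{2n}\Big)\ge\frac{\xi}{2n}.$$

*Proof.* (1) With $v=\sqrt w$,
$$G'=-F-\frac{\xi\sin(\xi\operatorname{artanh}v)}{2v}.$$
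By (6) and the Schwarz lemma, $|G'|\le(1+\xi/2)e^{\pi\xi/4}$. The Cauchy–Schwarz inequality and Parseval's identity give $\|G\|_W\le1+(\pi/\sqrt6)\sup|G'|$, which suffices.

(2) Let $u\in[0,1)$ and $|w-u|\le(1-u)/\xi^2$. For $u\le1/2$, use
$$|\operatorname{Im}\sqrt w|^2=\tfrac12(|w|-\operatorname{Re}w)\le|w-u|.$$
For $u\ge1/2$, use $|\sqrt w-\sqrt u|\le|w-u|/\sqrt u$ with the principal root. In both cases $|\operatorname{Im}\sqrt w|\le\sqrt2(1-u)/\xi$.

Also $1-|w|\ge\frac34(1-u)$. By (6), $|\operatorname{Im}\operatorname{artanh}\sqrt w|\le2/\xi$, so $|F(w)|\le e^2$. Hence $|(1-w)^2GH|\le8e^2<60$ on this disc. Cauchy's estimate for the derivatives at $u$ proves the claim.

(3) Let $E(v)=e^{\xi\arctan v}=\sum_nc_nv^n$. Its even part is $F(-v^2)$, so $F_n=(-1)^nc_{2n}$. Since $(1+v^2)E'=\xi E$, the numbers $b_n=nc_n$ satisfy
$$b_0=0,\qquad b_1=\xi,\qquad b_{n+1}=\frac\xi n\,b_n-b_{n-1}.$$
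For $n\le\xi/2$, we have $r_n+1/r_n=\xi/n$, and $r_n$ decreases in $n$. We have $b_2/b_1=\xi\ge r_1$, and by induction
$$\frac{b_{n+1}}{b_n}\ge\frac\xi n-\frac1{r_{n-1}}\ge r_n.$$
Thus $c_0,\dots,c_{2\ell-2}$ are positive, and $|G_{\ell-1}|=c_{2\ell-2}+c_{2\ell-4}\ge b_{2\ell-2}/(2\ell)$. ∎

### C.3 Below the threshold

Set
$$\xi=\frac4\pi(L-\ln L),\qquad g=\frac{\varepsilon\,G}{61k\,\xi^{2k-2}},\qquad f=(1-w)^2g.$$
Lemma C.2 gives $\|f\|_W\le8\xi/(61L)<1$ and $k[f]_k<\varepsilon$. In regimes (a) and (b), we have $2\le\ell\le\xi/4$ for small $\varepsilon$. Lemma C.1 then yields
$$\omega_{k,\ell}(\varepsilon)\ge\frac{\varepsilon\,\xi^{3-2k}}{122\,k\ell^2}\prod_{n=1}^{2\ell-3}r_n.$$
For fixed $\ell$ this is $\Omega(\varepsilon L^{2(\ell-k)})$, which proves (a).

In regime (b), $4\ell/\xi\to\lambda$. By monotonicity of $r_n$,
$$\sum_{n=1}^{2\ell-3}\ln r_n\ge\frac\xi2\int_{2/\xi}^{(4\ell-4)/\xi}\operatorname{arcosh}\frac1s\,ds=(1-\gamma(\lambda))L+o(L).$$
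This proves (b). ∎

### C.4 Above the threshold

We multiply $G$ by a bounded analytic function that concentrates its coefficients near one index. Put
$$\ell_0=\lceil(1+\delta)L/\pi\rceil,\qquad\xi=(4+2\delta)L/\pi.$$
Constants in this subsection depend only on $k$ and $\delta$.

For $\theta\in(0,2\pi)$, we have $\operatorname{artanh}e^{\mathrm i\theta/2}=X(\theta)+\mathrm i\pi/4$, where
$$X(\theta)=\tfrac12\ln\cot(\theta/4),\qquad X'(\theta)=-\frac1{4\sin(\theta/2)}.$$
Therefore
$$2e^{-\pi\xi/4}F(e^{\mathrm i\theta})=e^{-\mathrm i\xi X}+e^{-\pi\xi/2}e^{\mathrm i\xi X}.\tag{8}$$
Fix a nonzero smooth function $\phi:[0,2\pi]\to[0,\frac12]$, symmetric about $\pi$ and supported where $\sin(\theta/2)\ge(1+\delta/2)/(1+3\delta/4)$. Define
$$H(\theta)=\phi(\theta)\,e^{\mathrm i((\ell_0-1)\theta+\xi X(\theta))}.$$
Since $H(2\pi-\theta)=\overline{H(\theta)}$, its Fourier coefficients are real. Split $H=H_++H_-$ into nonnegative and negative frequencies.

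For $n\ge1$, the coefficient of $H$ at $-n$ is $\frac1{2\pi}\int\phi\,e^{\mathrm i\Phi_n}$, where $\Phi_n=(\ell_0-1+n)\theta+\xi X$. On the support of $\phi$,
$$\Phi_n'\ge n-1+\frac{\delta L}{4\pi},$$
and the next three derivatives of $\Phi_n$ are $O(L)$. Three integrations by parts bound the coefficient by $O((n+L)^{-3})$. Hence $\|H_-\|_W=O(L^{-2})$. For large $L$, the power series $H_+$ is thus bounded by $1$ on the circle, and so on the disc.

Let $g=2e^{-\pi\xi/4}GH_+$. By (8), on the unit circle
$$g=(1-e^{\mathrm i\theta})\,\phi\,e^{\mathrm i(\ell_0-1)\theta}+e^{-\pi\xi/2}(1-e^{\mathrm i\theta})\,e^{\mathrm i\xi X}H-2e^{-\pi\xi/4}GH_-.$$
The first term has constant $W$-norm. The second has $W$-norm $O(Le^{-\pi\xi/2})$, by the derivative estimate used in Lemma C.2(1). The third has $W$-norm $O(1/L)$, by Lemma C.2(1) and submultiplicativity. Consequently,
$$\|g\|_W=O(1),\qquad g_{\ell_0-1}\to\frac1{2\pi}\int_0^{2\pi}(1-\cos\theta)\phi(\theta)\,d\theta>0.$$
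By Lemma C.2(2), the series $f=(1-w)^2g=\sum_n\nu_nw^n$ satisfies
$$[f]_k\le120\,\xi^{2k-2}\varepsilon^{1+\delta/2}=o(\varepsilon).$$
After dividing $g$ by a constant, we also have $\|f\|_W\le1$.

For any $\ell\ge\ell_0$, write $\ell=M\ell_0+M'$ with $0\le M'<\ell_0$. Set
$$f^*(w)=w^{M'}f(w^M),\qquad g^*(w)=\frac{f^*(w)}{(1-w)^2}=w^{M'}(1+\dots+w^{M-1})^2g(w^M).$$
Then $\|f^*\|_W\le1$ and $\|g^*\|_W<\infty$. By (5), $g^*_{\ell-1}=Mg_{\ell_0-1}$.

To bound $[f^*]_k$, view $Mn+M'$ items as $n$ blocks of size $M$ together with $M'$ extra items. Delete each item independently with probability $u$. The number $i'$ of nonempty blocks is $\mathrm{Bin}(n,1-u^M)$. Given $i'$, the number of surviving items is at least $i'$, and its law does not depend on $n$. So the $i$-th thinned coefficient of $f^*$ is a combination of $\nu_0^{u^M},\dots,\nu_i^{u^M}$ with weights in $[0,1]$. Thus $[f^*]_k\le k[f]_k=o(\varepsilon)$.

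Lemma C.1 now gives
$$\omega_{k,\ell}(\varepsilon)\ge\frac{Mg_{\ell_0-1}}\ell\ge\frac{g_{\ell_0-1}}{2\ell_0}=\Omega(1/L),$$
uniformly in $\ell\ge\ell_0$. This proves (c). ∎

## D Proof of Theorem 6.1

### D.1 The guarantee

Let $\widehat Y$ be the random $\ell$-set predicted by $h$. For $S\subseteq[m]$, define a classifier $h^S$ at $k$ as follows. If $|\widehat Y\cap S|\ge k$, predict a uniform $k$-subset of $\widehat Y\cap S$. Otherwise, predict all of $\widehat Y\cap S$ and fill the remaining places from $\widehat Y\setminus S$. By assumption, some classifier $\tilde h^S$ at $k$ under $Q$ is at least as good on every label.

Let $S$ contain each label independently with probability $s=k/\ell$, and define
$$\bar h_j(x)=\mathbb E_S[\tilde h^S_j(x)\mid j\in S].$$
Then $0\le\bar h_j\le1$ and $\sum_j\bar h_j\le k/s=\ell$.

Condition on $\widehat Y$. The expected number of labels of $\widehat Y\cap S$ predicted by $h^S$ is $k\rho$. By symmetry, a given $j\in\widehat Y$ is predicted with probability $k\rho/(\ell s)=\rho$, conditionally on $j\in S$. Hence
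$$\mathrm{tp}_j(\bar h)\ge\mathbb E_S[\mathrm{tp}_j(h^S)\mid j\in S]=\rho\,\mathrm{tp}_j(h),$$
and likewise $\mathrm{fp}_j(\bar h)\le\rho\,\mathrm{fp}_j(h)$. Obtain $h'$ by raising the coordinates in $J$ towards $1$ until the sum of all coordinates is $\ell$.

The bound for macro-recall follows at once. Each label outside $J$ retains at least a fraction $\rho$ of its $F_1$. Choosing $J$ to consist of the $\ell$ labels with the smallest $F_1$ under $h$ gives the bound for macro-$F_1$. ∎

### D.2 Tightness

Let $\varphi_i(s)=\mathbb E\min\{\mathrm{Bin}(\ell,s),i\}$. The derivative $\varphi_k'(s)=\ell\Pr(\mathrm{Bin}(\ell-1,s)<k)$ is decreasing, so $\varphi_k$ is concave. Write its tangent at $k/\ell$ as $as+bk$. Then $a\in[0,\ell]$, $b\in[0,1]$, and $a+b\ell=\rho\ell$. We claim that
$$\varphi_i(s)\le as+bi\qquad(1\le i\le k,\ 0\le s\le1).\tag{9}$$
For $s\le i/k$, obtain $\mathrm{Bin}(\ell,s)$ from $\mathrm{Bin}(\ell,sk/i)$ by keeping each success with probability $i/k$. Jensen's inequality gives $\varphi_i(s)\le\frac ik\varphi_k(sk/i)\le as+bi$. For $s>i/k$, we have $\varphi_i(s)\le i=\frac ik\varphi_k(1)\le as+bi$.

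Fix $\sigma\in(0,\frac12)$ and put
$$b'=\frac{b+\sigma}{1-\sigma},\qquad\tau=\frac1{\ell+3},\qquad\vartheta=b'\sigma-\frac{\ell-a}m.$$
For large $m$, we have $0\le\vartheta\le b'\sigma$. Define two noiseless distributions through the set $Y$ of relevant labels.

- Under $P$, the set $Y$ is a uniform $\ell$-set with probability $\tau$. It is $[m]$ with probability $\tau\vartheta$, and is empty otherwise.
- Under $Q$, the set $Y$ is a uniform singleton with probability $\tau a$. With probability $\tau b'$, it contains each label independently with probability $\sigma$. It is empty otherwise.

Under both, every label has prior $\bar p=\tau(a/m+b'\sigma)$.

**Dominance at $k$.** For gains as in (3), we have $N_t=|B|+|Y\cap A|$, with $A$ and $B$ as in the proof of Lemma C.1. By (4), it suffices to show $V_P\le V_Q$, where $V=\tau^{-1}\mathbb E\min(|Y\cap A|,i)$, for every $A\subseteq[m]$ and $1\le i\le k$. Put $s=|A|/m$.

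If $|A|\le i$, both sides equal $|A|\bar p/\tau$.

If $|A|>i$ and $\ell s\le b'\sigma/2$, then
$$V_P\le\ell s+b'\sigma i\le b'\big((i+1)\sigma-\sigma^{i+1}\big)=b'\,\mathbb E\min\{\mathrm{Bin}(i+1,\sigma),i\}\le V_Q.$$

In the remaining case, $s$ is bounded away from zero. As $m\to\infty$, uniformly over such $A$, we have $V_Q=as+b'i-o(1)$. By (9),
$$V_P\le\varphi_i(s)+b'\sigma i+o(1)\le as+b'i-\sigma i+o(1).$$
Thus $Q$ dominates $P$ at $k$ for all large $m$. By Lemma 3.3, the same holds for the twins $P',Q'$.

**Performance at $\ell$.** Under $Q'$, every classifier at $\ell$ satisfies
$$\sum_j\mathrm{tp}_j\le\tfrac12\big(\tau(a+b'\ell)+\ell\bar p\big).$$
Under $P'$, predict $Y$ when it is revealed and has size $\ell$, and predict a uniform $\ell$-set otherwise. This gives $\sum_j\mathrm{tp}_j\ge\tau\ell/2$, with $\mathrm{tp}_j+\mathrm{fp}_j=\ell/m$ for every $j$. The ratio of the optimal macro-recalls is therefore at most
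$$\frac{a+b'\ell}\ell+\frac am+b'\sigma.$$
Under $Q'$, the $F_1$ of label $j$ is at most $2\mathrm{tp}_j/\bar p$. So the ratio for macro-$F_1$ is at most the displayed bound times $1+\ell/(m\bar p)$. Both bounds tend to $\rho$ when first $m\to\infty$ and then $\sigma\to0$. ∎
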